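\documentclass{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\class}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\rhod}{\rho_{\mathrm{det}}}
\newcommand{\ind}{\mathbf{1}}

\title{Time Penalties and the World Models of General Agents:\\ A Dichotomy and Tight Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cifuentes \cite{cifuentes} proved that a stochastic agent with relative regret $\delta<\frac12$ on all goals of depth $n$ reveals its partially observable world up to error $O(1/\sqrt n)$, and suggested that this could fail if the agent is charged for time. We determine when it fails.

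Fix $0<\delta<\frac12$, and let a goal completed at time $t$ pay $u(t)$, with $u$ positive and nonincreasing. Over worlds with at most $m$ states, for any fixed $m\geq3$, the worst-case error of the best estimator tends to zero if and only if $u(t)/u(2t)$ is bounded. In that case, which includes hyperbolic discounting, the error is $O(1/n)$. In every other case, including exponential discounting, it tends to exactly $\delta/(2(1-\delta))$. For $u(t)=\gamma^t$ and worlds of any size with diameter at most $D$, where $D\geq 42$, the error is $\Theta(\min\{1,D/n\})$, with constants that depend on $\delta$ but not on $\gamma<1$. For fully observable worlds it is $O(1/n+D\log(1/\gamma))$. Thus discounting separates full from partial observability.
\end{abstract}

\section{Introduction}

What must an agent know about its world in order to be good at many tasks? Richens, Abel, Bellot and Everitt \cite{richens} showed that a deterministic agent that is almost optimal on all goals of depth $n$ determines every transition probability of a finite, communicating, fully observable world up to error $O(1/\sqrt n)$. Cifuentes \cite{cifuentes} extended this to stochastic agents with relative regret $\delta<\frac12$ and to partially observable worlds. These guarantees are \emph{uniform}: the depth needed for a given accuracy does not depend on the world.

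Both theorems score an agent only by its probability of success. Their proofs ask it to try one transition many times, and it may take arbitrarily long to come back for the next try. Under partial observability it simply wanders at random. Cifuentes \cite[Section 4.2]{cifuentes} points this out, and suggests that a time penalty might make the theorem false. The question matters because agents are usually trained with discounting.

We answer it for every penalty that pays a positive nonincreasing amount $u(t)$ for finishing at time $t$, and for every $0<\delta<\frac12$. Call $u$ \emph{doubling} if $u(t)/u(2t)$ is bounded.

\begin{enumerate}
\item If $u$ is not doubling, no estimator has worst-case error below $\frac{\delta}{2(1-\delta)}$ at any depth, even on fully observable worlds with three states. For a bounded number of states, this is the exact limit of the error. For deterministic agents in fully observable worlds the limit is $\frac{\delta}{2(2-\delta)}$ (Theorem~\ref{thm:floor}).
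\item If $u$ is doubling, the error is $O(1/n)$. Under partial observability our constant grows logarithmically with the number of states (Theorem~\ref{thm:doubling}).
\item For every $u$, the error on worlds of diameter at most $D$ is $O(D/n)$, whatever the agent observes (Theorem~\ref{thm:diameter}).
\item For $u(t)=\gamma^t$ and $D\geq42$ this rate is optimal. For worlds without observations, and with enough states and actions, the lower bound does not weaken as $\gamma\to1$. For fully observable worlds it must weaken (Theorem~\ref{thm:discount}).
\end{enumerate}

The lower bounds come from one observation. An impatient agent can confuse a trap that is entered often and left slowly with one that is entered less often and left faster. Repeating the transition does not amplify the difference, because each repetition must both enter and leave the trap. The underlying change of kernel is an approximate Doob transform \cite{doob}, a multiplicative relative of potential-based reward shaping \cite{ng}.

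Among later work without time penalties, Nayebi \cite{nayebi} allows average regret. Lu, Wu, Lu and Li \cite{lu} obtain error $O(1/n)+O(\delta)$ for deterministic agents, along with an obstruction of order $1/n$. Closest to our methods is the work of Goyal and Yadav \cite{goyal} on deterministic agents and fixed-horizon goals phrased in observations. For positive observation kernels, they characterize by path likelihood ratios when two worlds admit the same first actions, and they use reference lotteries to predict the next observation with asymptotic error at most $\delta/(2-\delta)$. Our Lemmas~\ref{lem:conflict} and~\ref{lem:compromise} and the upper bound in Theorem~\ref{thm:floor} are counterparts of those arguments. They also recover each fixed fully observable world exactly from goals of unbounded horizon. This is consistent with our examples, which depend on $n$. For discounted problems, identifiability has been studied from $Q$-values \cite{letcher} and from optimal actions \cite{batra}, whereas we observe only an almost optimal policy.

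Section~\ref{sec:def} sets up the model and Section~\ref{sec:prev} recalls the result of \cite{cifuentes}. Section~\ref{sec:new} contains the new theorems, and Section~\ref{sec:conc} lists what remains open.

\section{Basic definitions}\label{sec:def}

We use the framework of \cite{richens,cifuentes} and add completion times to it.

\begin{definition}
A \textbf{world} consists of finite sets $\states$, $\actions$ and $O$ of states, actions and observations, with $|\actions|\geq2$, an initial state $s_0$, an observation kernel $\Omega(o|s)$, and a transition kernel $P(s'|s,a)$ under which every state can be reached from every other. Everything other than $P$ is the \textbf{frame} of the world. The world is \textbf{fully observable} if the observation is the state, and \textbf{blind} if $|O|=1$.
\end{definition}

A \textbf{policy} maps the observations and actions seen so far to a distribution on $\actions$. It generates a random \textbf{history} $x_0a_0x_1a_1\ldots$ with $x_0=s_0$. A \textbf{path} of length $t$ is a sequence $x=x_0a_0\ldots a_{t-1}x_t$, and we write $P(x)=\prod_{i<t}P(x_{i+1}|x_i,a_i)$.

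A world has \textbf{diameter} at most $D$ if, for all states $s$ and $s'$, a controller that sees the state can go from $s$ to $s'$ in at most $D$ steps on average \cite{jaksch}. This depends on $P$ only. We always take $D\geq1$.

\begin{definition}
A \textbf{sequential goal} of depth $k$ is a list $\langle\mathcal O_1[V_1],\ldots,\mathcal O_k[V_k]\rangle$ of basic goals, where $\mathcal O_i\in\{\top,\bigcirc,\Diamond\}$ and $V_i\subseteq\states\times\actions$. Its \textbf{marks} on a history are $t_0=0$ and
\[
t_i=\begin{cases}t_{i-1}&\text{if }\mathcal O_i=\top,\\ t_{i-1}+1&\text{if }\mathcal O_i=\bigcirc,\\ \min\{t\geq t_{i-1}:(x_t,a_t)\in V_i\}&\text{if }\mathcal O_i=\Diamond.\end{cases}
\]
The history satisfies the goal if all marks exist and $(x_{t_i},a_{t_i})\in V_i$ for $1\leq i\leq k$. The \textbf{completion time} $T$ is then $t_k$, and otherwise it is $\infty$. A \textbf{goal} is a finite disjunction of sequential goals, and its completion time is the least of theirs. We write $\Psi_n$ for the set of goals whose disjuncts have depth at most $n$.
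\end{definition}

As in \cite{cifuentes}, goals refer to the true states, and $[\states=s]$ stands for $[\{s\}\times\actions]$. A \textbf{witness} of a sequential goal is a satisfying history, cut after the pair $(x_T,a_T)$, in which every transition has positive probability.

\begin{lemma}\label{lem:edit}
Suppose a history satisfies a sequential goal. It still does, with the same state-action pairs at the marks, after either of the following changes:
\begin{enumerate}
\item deleting a block of consecutive pairs that lies before time $T$ and contains no mark;
\item inserting copies of $(x_j,a_j)$ right after position $j$, where $t_{i-1}\leq j<t_i$ and $\mathcal O_i=\Diamond$.
\end{enumerate}
\end{lemma}

\begin{proof}
A block as in (1) lies strictly between $t_{i-1}$ and $t_i$ for some $i$ with $\mathcal O_i=\Diamond$. So both changes only remove or add pairs outside $V_i$ during the wait for $V_i$.
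\end{proof}

\begin{definition}
A \textbf{penalty} is a nonincreasing function $u:[0,\infty)\to(0,1]$. Failure pays $u(\infty)=0$. The \textbf{value} of a policy $\pi$ for a goal $\psi$ is $V_P^\pi(\psi)=\E[u(T)]$, and $V_P(\psi)=\sup_\pi V^\pi_P(\psi)$. The penalty is \textbf{doubling} if $\kappa=\sup_{t\geq0}u(t)/u(2t)$ is finite.
\end{definition}

\begin{example}\normalfont
The setting of \cite{richens,cifuentes} is $u\equiv1$, with $\kappa=1$. Hyperbolic discounting $u(t)=1/(1+ct)$ has $\kappa\leq2$, and $u(t)=(1+t)^{-c}$ has $\kappa\leq2^c$. The penalties $\gamma^t$ for $0<\gamma<1$, $e^{-\sqrt t}$ and $e^{-\log^2(1+t)}$ are not doubling. A penalty that is not doubling must tend to $0$, and its ratio $u(t)/u(2t)$ is unbounded as $t\to\infty$.
\end{example}

Throughout, $0<\delta<\frac12$, the letter $C$ denotes absolute constants, and
\[
\rho=\frac1{1-2\delta},\qquad \rhod=\frac1{1-\delta}.
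\]

\begin{definition}
An \textbf{$(n,\delta)$-agent} for $P$ is a family of policies $(\pi_\psi)_{\psi\in\Psi_n}$ such that $V_P^{\pi_\psi}(\psi)\geq(1-\delta)V_P(\psi)$ for all $\psi\in\Psi_n$. An \textbf{estimator} maps a frame and an agent to an array $\hat P$. For a class $\class$ of worlds, $\err_n(\class)$ is the infimum over estimators of the supremum of $\|\hat P-P\|_\infty$ over all worlds in $\class$ and all $(n,\delta)$-agents for them.
\end{definition}

Two worlds with the same frame \textbf{share an agent} if some family of policies is an $(n,\delta)$-agent for both. We have
\begin{equation}\label{eq:twopoint}
\err_n(\class)=\tfrac12\sup\{\|P-Q\|_\infty: P,Q\in\class\text{ share an agent}\}.
\end{equation}
Indeed, an estimator must give one answer for both $P$ and $Q$. Conversely, it can output for each entry the midpoint of the range of values compatible with the agent. The same holds if only deterministic agents are allowed. We make no claim about the running time of this estimator.

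\section{Previous result}\label{sec:prev}

\begin{theorem}[{\cite[Theorems 2 and 3]{cifuentes}}]\label{thm:prev}
Let $u\equiv1$ and $L=\log\frac{2(1-\delta)}{1-2\delta}$. From a $(2n+1,\delta)$-agent one can estimate each $p=P(s'|s,a)$ with error at most $\sqrt{2p(1-p)L/n}+\frac{2L}{3n}+\frac1n$.
\end{theorem}

We recall the goals behind this theorem, which come from \cite{richens}, and allow them a prologue. Fix $(s,a,s')$ and a list $\Pi$ of $\Diamond$-goals. A \textbf{trial} with outcome $1$ is the list $\Diamond[\{(s,a)\}],\bigcirc[\states=s']$. A trial with outcome $0$ ends with $\bigcirc[\states\neq s']$ instead. For an action $b$ and $W\subseteq\{0,1\}^N$, let
\[
G_{b,W}=\bigvee_{w\in W}\big\langle\top[\actions=b],\ \Pi,\ \text{$N$ trials with outcomes }w_1,\ldots,w_N\big\rangle .
\]
All disjuncts have the same marks. Let $\mu_p$ be the law of $N$ independent bits of mean $p$, and let $T^\circ$ be the last mark of $\Pi$ (or $0$ if $\Pi$ is empty). Given everything up to the action at time $T^\circ$, the trials are completed with outcomes $w$ with probability at most $\mu_p(w)$. Hence
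\begin{equation}\label{eq:trialupper}
V_P(G_{b,W})\leq\mu_p(W)\,\sup_\pi\E[u(T^\circ)].
\end{equation}
For lower bounds, we may \textbf{draw in advance} the $N$ states that follow the trial pairs $(s,a)$, independently from $P(\cdot|s,a)$, and condition on them. The outcomes they determine have law $\mu_p$.

When $u\equiv1$, playing $b$ and then moving at random has value $\mu_p(W)$. Theorem~\ref{thm:prev} follows by offering the agent a choice between two such goals. With a penalty the value also depends on the time between trials, and this argument breaks down.

\section{New results}\label{sec:new}

\subsection{When two worlds share an agent}

By \eqref{eq:twopoint} it is enough to compare two worlds $P$ and $Q$ with the same frame. A goal \textbf{opens with} $b$ if every history that satisfies it has $a_0=b$.

\begin{lemma}\label{lem:conflict}
Let $\varphi,\varphi'\in\Psi_n$ open with different actions. If $V_P(\varphi)>\rho V_P(\varphi')$ and $V_Q(\varphi')>\rho V_Q(\varphi)$, then $P$ and $Q$ share no agent. For deterministic agents in fully observable worlds, $\rho$ can be replaced by $\rhod$.
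\end{lemma}

\begin{proof}
The first action of a policy $\pi$ for $\varphi\vee\varphi'$ has the same law in both worlds. By symmetry, assume it is the opening action of $\varphi$ with probability $\beta\leq\frac12$. Since $s_0$ is fixed, conditioning on the first observation and action leaves a policy. Therefore
\[
V^\pi_P(\varphi\vee\varphi')\leq\beta V_P(\varphi)+(1-\beta)V_P(\varphi')<\tfrac12(1+\rho^{-1})V_P(\varphi)\leq(1-\delta)V_P(\varphi\vee\varphi').
\]
In the deterministic case $\beta=0$, and the value is at most $V_P(\varphi')<(1-\delta)V_P(\varphi)$.
\end{proof}

A \textbf{script} is a set $F$ of paths from $s_0$ with a common length $L\geq1$ and a common action word. It defines the goal
\[
\bigvee_{x\in F}\big\langle\top[\{(x_0,a_0)\}],\bigcirc[\{(x_1,a_1)\}],\ldots,\bigcirc[\states=x_L]\big\rangle
\]
of depth $L+1$. Whatever $\Omega$ is, the value of this goal is $u(L)P(F)$, where $P(F)=\sum_{x\in F}P(x)$. Indeed, playing the word attains this, and no policy produces $x$ with probability above $P(x)$.

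A script can be lengthened without changing its probability, by appending an action and allowing every next state. So two scripts can be given the same factor $u(L)$. Say that scripts $F,F'$ of length less than $n$, with different first actions, are in \textbf{conflict} if
\begin{equation}\label{eq:conflict}
P(F)>\rho P(F')\qquad\text{and}\qquad Q(F')>\rho Q(F).
\end{equation}
By Lemma~\ref{lem:conflict}, worlds that share an agent have no conflict.

For the converse direction we use Kuhn's theorem \cite{kuhn}: every policy is equivalent to a random choice of a deterministic policy and vice versa, by a translation that does not involve $P$. If $u(t)\to0$, the value is continuous on the compact space of deterministic policies, so every goal has an optimal deterministic policy.

\begin{lemma}\label{lem:compromise}
Suppose that for each $\psi\in\Psi_n$ there are deterministic policies $\pi_P$ and $\pi_Q$, optimal in $P$ and in $Q$ respectively, with
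\[
V_Q^{\pi_P}(\psi)\,V_P^{\pi_Q}(\psi)\geq\rho^{-2}\,V_P(\psi)V_Q(\psi).
\]
Then $P$ and $Q$ share an agent. If this holds with $\rhod$, they share a deterministic agent.
\end{lemma}

\begin{proof}
If $V_P(\psi)=0$ use $\pi_Q$, and if $V_Q(\psi)=0$ use $\pi_P$. Otherwise let $y=V_P^{\pi_Q}(\psi)/V_P(\psi)$ and $z=V_Q^{\pi_P}(\psi)/V_Q(\psi)$, so that $yz\geq\rho^{-2}$. If $y=z=1$, either policy works. If not, follow $\pi_P$ with probability $(1-y)/(2-y-z)$ and $\pi_Q$ otherwise. The relative regret in each world is
\[
\frac{(1-y)(1-z)}{2-y-z}\leq\frac{2-y-z}4\leq\frac{1-\sqrt{yz}}2\leq\delta .
\]
With $\rhod$ we have $\max\{y,z\}\geq1-\delta$, so one of the two policies works by itself.
\end{proof}

\subsection{The case of non-doubling penalties}

\begin{theorem}\label{thm:floor}
Let $u$ be a penalty that is not doubling, and let $m\geq3$. Let $\class$ be the class of all worlds with at most $m$ states, or of all fully observable ones. Then
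\[
\err_n(\class)\geq\frac{\delta}{2(1-\delta)}\ \text{ for every }n,\qquad\text{and}\qquad\lim_{n\to\infty}\err_n(\class)=\frac{\delta}{2(1-\delta)}.
\]
For deterministic agents in fully observable worlds, the same holds with $\frac{\delta}{2(2-\delta)}$.
\end{theorem}

The two constants are $\frac12\cdot\frac{\rho-1}{\rho+1}$ and $\frac12\cdot\frac{\rhod-1}{\rhod+1}$. We write the proof with $\rho$. The deterministic case is identical with $\rhod$. The lower bound uses the following worlds.

\begin{example}\label{ex:traps}\normalfont
Let $0<q<p$ with $p+q=1$, and let $0<\varepsilon\leq q/2$. The states are a hub $s_0=0$ and two traps $\sigma\in\{+,-\}$. The world is fully observable and has two actions, which do not affect the transitions. For $r\in\{p,q\}$ let $h_r(0)=1$, $h_r(+)=r$ and $h_r(-)=1-r$, and define
\[
P_r(\sigma|0)=h_r(\sigma),\qquad P_r(0|\sigma)=\frac{\varepsilon}{h_r(\sigma)},\qquad P_r(\sigma|\sigma)=1-\frac{\varepsilon}{h_r(\sigma)}.
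\]
We call these transitions \emph{entries}, \emph{exits} and \emph{stays}. Exits have probability between $\varepsilon$ and $\varepsilon/q$. Entries and stays have probability at least $q$.

An entry and the exit after it contribute the factor $\varepsilon$ in both worlds. So the probability of a path from the hub depends on $r$ only through its stays and at most one unmatched entry. Let $(P,Q)$ be $(P_p,P_q)$ or $(P_q,P_p)$. Every path $x$ from the hub with at most $k$ stays satisfies
\begin{equation}\label{eq:gauge}
Q(x)\geq\theta_kP(x),\qquad\text{where}\quad\theta_k=\frac qp\left(\frac{1-\varepsilon/q}{1-\varepsilon/p}\right)^k\geq\frac qp\left(1-\frac{k\varepsilon}q\right).
\end{equation}
\end{example}

We must show that long paths contribute little to the value of any goal. The next lemma says that a deadline comparable to $1/\varepsilon$ costs only a constant factor, even for goals whose probability vanishes with $\varepsilon$.

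\begin{lemma}\label{lem:fast}
For all $n$, $q$ and $\eta\in(0,1)$ there is $c>0$ with the following property. Let $t\geq5n$ and $\varepsilon=\eta q/(2t)$. Then, in either world of Example~\ref{ex:traps}, every goal in $\Psi_n$ satisfies
\[
\sup_\pi\Pr(T\leq t)\geq c\,\sup_\pi\Pr(T<\infty).
\]
\end{lemma}

\begin{proof}
The number of sequential goals in $\Psi_n$ depends only on $n$. By a union bound it is enough to treat a sequential goal, and we may assume it has a witness.

Call an exit \emph{timed} if it is the step from $t_{i-1}$ to $t_i$ for some $i$ with $\mathcal O_i=\bigcirc$. Let $\ell\leq n$ be the least number of timed exits in a witness. There are at most $n$ steps of type $\bigcirc$. Each starts at a stopping time, and is an exit with conditional probability at most $\varepsilon/q$. So under every policy
\[
\Pr(T<\infty)\leq2^n(\varepsilon/q)^\ell\leq(2/q)^n\varepsilon^\ell .
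\]

Take a shortest witness with $\ell$ timed exits. If $\mathcal O_i=\Diamond$, its pairs at positions $t_{i-1},\ldots,t_i$ are distinct. For if those at $j<j'$ were equal, then $j'<t_i$, and we could delete positions $j+1,\ldots,j'$ by Lemma~\ref{lem:edit}. There are six pairs, so the witness has at most $5n$ steps.

Let the policy replay this witness, except that at each untimed exit it repeats the current action until the exit happens. By Lemma~\ref{lem:edit} the repetitions do no harm. Each wait lasts at most $\lfloor t/(5n)\rfloor$ steps with probability at least
\[
1-e^{-\varepsilon\lfloor t/(5n)\rfloor}\geq c_1:=1-e^{-\eta q/(20n)}.
\]
Each entry or stay of the witness is reproduced with probability at least $q\geq c_1$, and each timed exit with probability at least $\varepsilon$. Thus $\Pr(T\leq t)\geq c_1^{5n}\varepsilon^\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
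\emph{Lower bound.} Fix $n$. Take $p,q$ with $p+q=1$ and $1<p/q<\rho$, and take $\eta\in(0,1)$ with $(q/p)(1-\eta)^2\geq1/\rho$. Let $c$ be given by Lemma~\ref{lem:fast}. Since $u$ is not doubling, there is $t\geq5n$ with $u(2t)\leq c\eta\,u(t)$. Put $\varepsilon=\eta q/(2t)$.

Let $\psi\in\Psi_n$, and let $\pi_P$ be deterministic and optimal in $P$. Histories with $T>2t$ contribute to its value at most
\[
u(2t)\sup_\pi\Pr(T<\infty)\leq\eta\,u(t)\sup_\pi\Pr(T\leq t)\leq\eta V_P(\psi).
\]
The rest of the value is a sum of terms $u(T)P(x)$ over paths of length at most $2t$ that follow $\pi_P$. By \eqref{eq:gauge}, each of them has $Q(x)\geq(q/p)(1-\eta)P(x)$. Hence
\[
V_Q^{\pi_P}(\psi)\geq(q/p)(1-\eta)^2V_P(\psi)\geq V_P(\psi)/\rho .
\]
The same holds with $P$ and $Q$ exchanged, so they share an agent by Lemma~\ref{lem:compromise}. As $p/q\to\rho$ we have $p-q\to\frac{\rho-1}{\rho+1}$, and \eqref{eq:twopoint} gives the bound.

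\medskip
\emph{Upper bound.} This part holds for every penalty. Let $P$ and $Q$ have at most $m$ states and share an agent. Let $k$ be the largest integer with $3m+2k(m^2+m)+1<n$, and assume $k\geq1$. All scripts below have length less than $n$.

Suppose each of $P$ and $Q$ allows a transition that the other forbids. Choose a path of positive $P$-probability that ends with the first, and a path of positive $Q$-probability that ends with the second. We can give them different first actions and length at most $m+1$. They are then in conflict, which is impossible. So we may assume that $P(x)>0$ implies $Q(x)>0$. Call such paths \emph{possible}.

Let $B$ and $B'$ be possible closed paths at $s_0$ with different first actions, and let $R$ be a possible path from $s_0$ to a given state $s$. Each can be chosen of length at most $m$. The paths $X=BB'R$ and $X'=B'BR$ have different first actions, and in each world they have equal positive probability. Fix an action $a$.

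\emph{Case 1: $P$ is deterministic.} Let $s_1$ be the successor of $(s,a)$ in $P$, and let $z=1-Q(s_1|s,a)$. Let $F$ be $X$ followed by $k$ copies of a possible closed path at $s$, of length at most $m$, that starts with $a$. Let $F'$ be $X'$ followed by $a$ and any state other than $s_1$. Then
\[
P(F)=1,\qquad P(F')=0,\qquad Q(F)\leq Q(X)(1-z)^k,\qquad Q(F')=Q(X)z.
\]
There is no conflict, so $z\leq\rho(1-z)^k$, which gives $z\leq\sqrt{\rho/k}$. Hence $\|P-Q\|_\infty\leq\sqrt{\rho/k}$.

\emph{Case 2: some pair has two successors in $P$.} We first find two different possible closed paths at $s$ with the same action word. Consider the possible paths from $s$ with a given word. Appending an action never decreases their number. By appending at most $m$ actions we can lead one of them through the pair with two successors, which increases their number. So some word of length at most $m^2$ has more than $m$ paths. Two of these end in the same state. Append to both the same possible path back to $s$, and call the results $C_1$ and $C_2$.

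Following von Neumann's method for unbiasing a coin \cite{vonneumann}, consider the $2^k$ concatenations of $k$ blocks, each equal to $C_1C_2$ or $C_2C_1$. They are distinct and have the same action word. In each world they have equal positive probability.

Fix $s'$ and write $p=P(s'|s,a)$ and $q=Q(s'|s,a)$. The rest of the argument is symmetric in $P$ and $Q$, so assume $p>q$. For $y=j2^{-k}$ with $0<j<2^k$, define two scripts:
\begin{itemize}
\item $F$ is $X$, then one of $2^k-j$ chosen concatenations, then $a$ and $s'$;
\item $F'$ is $X'$, then one of $j$ chosen concatenations, then $a$ and a state other than $s'$.
\end{itemize}
Condition \eqref{eq:conflict} becomes $(1-y)p>\rho y(1-p)$ and $y(1-q)>\rho(1-y)q$. Equivalently,
\[
p>g(y):=\frac{\rho y}{\rho y+1-y}\qquad\text{and}\qquad q<f(y):=\frac{y}{y+\rho(1-y)}.
\]
Let $y\in(0,1]$ be the least multiple of $2^{-k}$ with $q<f(y)$. Then $p\leq g(y)$, either because there is no conflict or because $y=1$. Also $q\geq f(y-2^{-k})\geq f(y)-\rho2^{-k}$, since $f'\leq\rho$. Finally,
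\[
g(y)-f(y)=\frac{(\rho^2-1)y(1-y)}{\rho y^2+\rho(1-y)^2+(\rho^2+1)y(1-y)}\leq\frac{\rho-1}{\rho+1}.
\]
So $p-q\leq\frac{\rho-1}{\rho+1}+\rho2^{-k}$. Since $k\to\infty$ with $n$, both cases give the claimed limit.
\end{proof}

The lower bound also covers deadlines, where $u$ vanishes after some time $H$. In that case there are no long paths to control, and it is enough to take $H\varepsilon/q\leq\eta$.

Cifuentes compares two upper bounds to argue that randomization lets an agent know less. Under a non-doubling penalty, Theorem~\ref{thm:floor} proves this for fully observable worlds: randomization multiplies the limiting error by exactly $(2-\delta)/(1-\delta)>2$.

\subsection{The case of doubling penalties}

\begin{theorem}\label{thm:doubling}
Let $u$ be doubling with constant $\kappa$, and let $\class$ be the class of worlds with at most $m$ states. Then
\[
\err_n(\class)\leq C\,\frac{\log(2\rho)+\log\kappa\cdot\log(2m)}{n}.
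\]
For fully observable worlds, with any number of states, the error is at most $C\log(2\rho\kappa)/n$.
\end{theorem}

The idea is to make the agent pay for time in advance. A prologue sends it repeatedly along the slowest route in the world. After that, the trials multiply the elapsed time by a bounded factor, so they multiply a doubling penalty by a bounded factor. We first show that such a factor is harmless.

\begin{lemma}\label{lem:trials}
Let $P$ and $Q$ share an agent, and let $p=P(s'|s,a)$ and $q=Q(s'|s,a)$. Suppose the goals $G_{b,W}$ with $N$ trials lie in $\Psi_n$, and that there are $c_P,c_Q>0$ and $K\geq1$ such that, for all $b$ and $W$,
\[
\frac{c_P}{K}\mu_p(W)\leq V_P(G_{b,W})\leq c_P\mu_p(W),\qquad
\frac{c_Q}{K}\mu_q(W)\leq V_Q(G_{b,W})\leq c_Q\mu_q(W).
\]
Then $|p-q|\leq4\log(2\rho K)/N$.
\end{lemma}

\begin{proof}
Let $R=\rho K$ and suppose the conclusion fails. By Lemma~\ref{lem:conflict}, it is enough to find sets with $\mu_p(W)>R\mu_p(W')$ and $\mu_q(W')>R\mu_q(W)$. After exchanging the two bits or the two worlds, we may assume $q<p$ and $r=(p+q)/2\leq\frac12$. Let $\beta=(1-r)^N$. Then
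\[
1\geq(1-q)^N\geq\beta e^{N(r-q)}>4R^2\beta.
\]
Add words to $W$ in order of decreasing number of ones, until $\mu_r(W)>R\beta$. Each word has $\mu_r$-mass at most $\beta$, so $\mu_r(W)\leq2R\beta$. The set $W$ is closed under changing a $0$ to a $1$, so $\mu_q(W)\leq\mu_r(W)\leq\mu_p(W)$. Take $W'=\{0^N\}$. Then $\mu_p(W)>R\beta\geq R\mu_p(W')$ and $\mu_q(W')>4R^2\beta>R\mu_q(W)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:doubling}]
Let $P$ and $Q$ share an agent, fix $(s,a,s')$, and let $N=\lfloor(n-1)/6\rfloor$. We may assume $|\states|\geq2$ and $2^N\geq2\kappa$, since otherwise the bounds are trivial.

For a state $y$ and a state-action pair $z$, let $f_{yz}(t)$ be the largest probability in $P$, over policies started at $y$, that $z$ is among the first $t$ pairs. Define
\[
\Delta_{yz}=\min_{t\geq1}\frac{t}{f_{yz}(t)},\qquad\Delta=\max_{y,z}\Delta_{yz}.
\]
Let the integer $t_{yz}$ attain the minimum, and let $(y_P,z_P)$ attain the maximum. We have $\Delta_{yz}=1$ if the state of $z$ is $y$, and $2\leq\Delta_{yz}<\infty$ otherwise. So the state of $z_P$ is not $y_P$. Define $(y_Q,z_Q)$ in the same way from $Q$.

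Let $\Pi$ consist of $N$ copies of $\Diamond[\states=y_P],\Diamond[\{z_P\}]$ followed by $N$ copies of $\Diamond[\states=y_Q],\Diamond[\{z_Q\}]$. The goals $G_{b,W}$ then have depth $6N+1\leq n$. We bound their values in $P$. The argument for $Q$ is the same.

\emph{The prologue is slow.} Let $\tau$ be the time from a mark of $\Diamond[\states=y_P]$ to the next mark. Given the past, the agent continues as some policy started at $y_P$. So $\tau\geq1$, and for $t\geq1$ the conditional probability that $\tau\leq t$ is at most $f_{y_Pz_P}(\lfloor t\rfloor+1)\leq2t/\Delta$. For $\lambda>0$, the conditional mean of $e^{-\lambda\tau}$ is therefore at most $2/(\lambda\Delta)$. Applying this $N$ times and taking $\lambda=N/t$ gives
\[
\Pr(T^\circ\leq t)\leq e^{\lambda t}\left(\frac2{\lambda\Delta}\right)^N=\left(\frac{2et}{N\Delta}\right)^N\qquad(t>0).
\]
Let $v=N\Delta/(4e)$. Under every policy,
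\[
\E[u(T^\circ)]\leq u(v)+\sum_{j\geq0}\Pr(T^\circ\leq2^{-j}v)\,u(2^{-j-1}v)\leq u(v)\sum_{j\geq0}(\kappa2^{-N})^j\leq2u(v).
\]
By \eqref{eq:trialupper}, $V_P(G_{b,W})\leq2u(v)\mu_p(W)$.

\emph{The whole goal is not much slower.} There are $5N$ basic goals of type $\Diamond$, with at most five different target sets. Pick one pair from each target set. Consider the policy that plays $b$ and then works in rounds. In each round it independently guesses a state $y$ and a picked pair $z$, with probability $1/(Zt_{yz})$, where $Z$ is the normalizing constant. It then runs the policy attaining $f_{yz}(t_{yz})$ for $t_{yz}$ steps. The mean length of a round is at most $5m/Z$.

Draw the successors of the trials in advance and condition on them. At the start of a round, let $y$ be the true state and let $z$ be the picked pair of the first $\Diamond$-goal not yet met. The round uses no successor drawn in advance before it meets this goal. So it meets it with probability at least
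\[
\frac{f_{yz}(t_{yz})}{Zt_{yz}}\geq\frac1{Z\Delta}.
\]
The mean number of rounds needed is thus at most $5NZ\Delta$. By Wald's identity, the last mark has conditional mean at most $1+25mN\Delta\leq26mN\Delta$. By Markov's inequality, and because $52mN\Delta\leq2^{10}mv$,
\[
V_P(G_{b,W})\geq\tfrac12u(52mN\Delta)\,\mu_p(W)\geq\tfrac12\kappa^{-11-\log_2m}\,u(v)\,\mu_p(W).
\]
Lemma~\ref{lem:trials} applies with $K=4\kappa^{11+\log_2m}$, and \eqref{eq:twopoint} gives the first bound.

In a fully observable world the policy knows $y$ and $z$ and need not guess. A round of length $\ell$ then succeeds with probability at least $\ell/\Delta$. At most $5N$ rounds succeed, so the mean total length is at most $5N\Delta$. The estimate above therefore holds with $m$ replaced by $1$.
\end{proof}

\subsection{Worlds of bounded diameter}

The worlds in the lower bound of Theorem~\ref{thm:floor} have large diameter. We show that this is necessary. Under partial observability the difficulty is that the diameter refers to a controller that sees the state, and the agent itself may be far slower.

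\begin{theorem}\label{thm:diameter}
Let $u$ be any penalty, and let $\class_D$ be the class of all worlds of diameter at most $D$, with any frame. Then
\[
\err_n(\class_D)\leq C\log(2\rho)\,\frac Dn .
\]
\end{theorem}

\begin{proof}
Let $P,Q\in\class_D$ share an agent. Let $p=P(s'|s,a)$ and $q=Q(s'|s,a)$, with $d=p-q>0$. Put $L=n-1$ and $N=\lfloor L/(12D)\rfloor$. We may assume $N\geq1$. Let $\zeta=4e^{-dN}$. We suppose that $\zeta<1/(24\rho^2)$ and find a conflict. This proves $d\leq\log(96\rho^2)/N$, and hence the theorem.

\emph{Paths that favor one world.} Fix actions $b\neq b'$. Consider the deterministic controller that sees the state and first plays $b$. Afterwards it plays $a$ at $s$, and elsewhere it minimizes the mean time to reach $s$ in $P$. Run it for $L$ steps in the kernel $\tilde P$ that agrees with $P$ except that
\[
\tilde P(y|s,a)=P(y|s,a)\,\big(1+\ind\{y=s'\}-p\big).
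\]
This is a stochastic kernel with $\tilde P\leq2P$. Let $Y$ be the resulting path and $Y_t$ its prefix of length $t$. Let $k_t$ be the number of steps of $Y_t$ that start with $(s,a)$, and let $\Lambda_t=Q(Y_t)/P(Y_t)$.

A step from $(s,a)$ multiplies $\Lambda_t$ by a factor whose mean is at most
\[
\sum_yQ(y|s,a)\big(1+\ind\{y=s'\}-p\big)=1-d\leq e^{-d}.
\]
For any other step the mean is at most $1$. So $\Lambda_te^{dk_t}$ is a nonnegative supermartingale that starts at $1$. By the maximal inequality, it exceeds $4$ with probability at most $\frac14$. The mean time to make $N$ steps from $(s,a)$ is at most $1+N(D+1)\leq3ND\leq L/4$, so $\Pr(k_L<N)\leq\frac14$. Thus, with probability at least $\frac12$,
\[
\Lambda_t\leq4\ \text{ for all }t\leq L,\qquad\text{and}\qquad\Lambda_L\leq\zeta.
\]
Call the paths in the support of $Y$ with these properties \emph{$P$-good}. Define \emph{$Q$-good} paths in the same way with $P$ and $Q$ exchanged, using the first action $b'$ and the factor $1-\ind\{y=s'\}+q$. The same estimates hold for them.

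Let $m_P$ be the largest $P$-probability of a $P$-good path, and define $m_Q$ likewise. By symmetry, assume $m_P\leq m_Q$. Let the script $F'$ consist of one $Q$-good path that attains $m_Q$. Then $Q(F')=m_Q$ and $P(F')\leq\zeta m_Q$. Put $\lambda=m_Q/(6\rho)$. Since $\lambda/4>\rho\zeta m_Q$, we get a conflict from any script $F$ with first action $b$ and
\begin{equation}\label{eq:ruler}
P(F)\geq\lambda/4,\qquad Q(F)<6\lambda.
\end{equation}

\emph{A script of the right size.} If some $P$-good path $x$ has $P(x)\geq\lambda$, take $F=\{x\}$. Then $Q(F)\leq\zeta m_P\leq\zeta m_Q<6\lambda$, as required.

Suppose instead that every $P$-good path has $P$-probability below $\lambda$. Write $x^-$ for a path $x$ without its last step. Call $x$ a \emph{crossing} if it follows the controller, has length between $1$ and $L$, and satisfies
\[
P(x)<\lambda\leq P(x^-)\qquad\text{and}\qquad Q(x)\leq4P(x).
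\]
Since $\lambda<1$, every $P$-good path has a crossing as a prefix. Hence $\sum_x\tilde P(x)\geq\frac12$, where the sum is over crossings. Let $\Gamma(Y)$ be the set of crossings $x$ for which $x^-$ is a prefix of $Y$. Using $\tilde P\leq2P$ on the last step,
\[
\E\sum_{x\in\Gamma(Y)}P(x)=\sum_x\tilde P(x^-)P(x)\geq\lambda\sum_x\tilde P(x^-)\frac{P(x)}{P(x^-)}\geq\frac\lambda2\sum_x\tilde P(x)\geq\frac\lambda4.
\]
Fix a value of $Y$ for which $\Gamma(Y)$ has total $P$-probability at least $\lambda/4$. Each crossing has probability below $\lambda$, so some subset of $\Gamma(Y)$ has total probability between $\lambda/4$ and $5\lambda/4$.

The controller is deterministic, so the action word of each member of $\Gamma(Y)$ is a prefix of the word of $Y$. Also, no crossing is a proper prefix of another. Let $F$ consist of all paths with the word of $Y$ that extend a member of the chosen subset. Then $F$ is a script with $\lambda/4\leq P(F)\leq5\lambda/4$ and $Q(F)\leq4P(F)\leq5\lambda$. This is \eqref{eq:ruler}.
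\end{proof}

\subsection{Exponential discounting and partial observability}

One might expect discounting to be harmless once the horizon $1/(1-\gamma)$ is far larger than the diameter. This is true in fully observable worlds and false in blind ones.

\begin{theorem}\label{thm:discount}
Let $u(t)=\gamma^t$ with $0<\gamma<1$, and let $n\geq1$ and $D\geq42$. Let $\class_D^{\mathrm{blind}}$ and $\class_D^{\mathrm{full}}$ consist of the blind and the fully observable worlds in $\class_D$, with any numbers of states and actions.
\begin{enumerate}
\item[(a)] For every $\gamma$,
\[
\err_n(\class_D^{\mathrm{blind}})\geq\frac{\delta}{200}\min\left\{1,\frac Dn\right\}.
\]
\item[(b)] There is $c>0$, depending only on $\gamma$ and $\delta$, such that
\[
c\min\left\{1,\frac Dn\right\}\leq\err_n(\class_D^{\mathrm{full}})\leq C\left(\frac{\log(2\rho)}n+D\log\frac1\gamma\right).
\]
\end{enumerate}
\end{theorem}

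In both lower bounds we take $\varepsilon=7/D\leq\frac16$, $p=\frac{1+d}2$ and $q=\frac{1-d}2$, with $0<d\leq\frac13$. Then $q/p\geq1-2d$ and
\[
\frac{1-\varepsilon/q}{1-\varepsilon/p}=1-\frac{\varepsilon d}{pq(1-\varepsilon/p)}\geq1-7\varepsilon d.
\]
So the constant in \eqref{eq:gauge} satisfies
\begin{equation}\label{eq:theta}
\theta_k\geq1-d(2+7k\varepsilon).
\end{equation}
For part (a), we put the exit of each trap behind a password that can be read from the state.

\begin{example}\label{ex:lock}\normalfont
The actions are $1,\ldots,M$, and the world is blind. The states are the hub $s_0=0$, two \emph{gates} $g_\sigma$, and \emph{cells} $(\sigma,i)$, where $\sigma\in\{+,-\}$ and $1\leq i\leq M$. For $r\in\{p,q\}$, with $h_r$ as in Example~\ref{ex:traps}, the kernel $P_r$ is as follows.
\begin{itemize}
\item At the hub, action $j$ leads to $(\sigma,j)$ with probability $h_r(\sigma)$.
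\item At $(\sigma,i)$, action $i$ leads to $g_\sigma$. Any other action leads to a uniformly random cell of sign $\sigma$.
\item At $g_\sigma$, every action leads to the hub with probability $\varepsilon/h_r(\sigma)$. Otherwise there is a \emph{rejection}, and the next state is a uniformly random cell of sign $\sigma$.
\end{itemize}
A controller that sees the state reaches the hub from anywhere in mean time at most $2/\varepsilon$. From the hub it enters a chosen cell with probability at least $\frac13$, and a gate is one step further. So the diameter is at most $6/\varepsilon+4\leq D$.

Every nonzero transition probability is at least $\varepsilon/M$. The factors $h_r(\sigma)$ cancel as before, so \eqref{eq:gauge} holds for paths from the hub with at most $k$ rejections, whatever their length.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:discount}]
\emph{(a)} Use Example~\ref{ex:lock} with $d=\delta/(2+14n\varepsilon)$, and let $(P,Q)$ be $(P_p,P_q)$ or $(P_q,P_p)$. By \eqref{eq:theta}, $\theta_{n+1}\geq1-\delta$. A deterministic blind policy is an infinite action word $\alpha$. We claim that, for $M$ large enough, the following holds for all $\alpha$ and all $\psi\in\Psi_n$:
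\begin{equation}\label{eq:few}
\E\big[\gamma^T\,;\ \text{at least $n+2$ rejections before time }T\big]\leq\delta V_P(\psi).
\end{equation}
Given this, $V_Q^{\pi_P}(\psi)\geq(1-\delta)^2V_P(\psi)\geq V_P(\psi)/\rho$ for an optimal deterministic $\pi_P$. By Lemma~\ref{lem:compromise} the two worlds share an agent. The error is then at least $d/2=\delta/(4+196n/D)$, which proves (a).

To prove \eqref{eq:few}, assume $V_P(\psi)>0$ and split according to whether $T>M^{1/3}$.

\emph{Late completions.} Take a shortest witness of a disjunct of $\psi$, and let $\mathcal O_i=\Diamond$. The states at positions $t_{i-1}+1,\ldots,t_i$ are distinct, since if $x_j=x_{j'}$ we could delete positions $j,\ldots,j'-1$. No three consecutive ones are cells, since the action at the first would be a wrong password and we could delete the second. Both deletions leave a witness, by Lemma~\ref{lem:edit}. Only three states are not cells, so $t_i-t_{i-1}\leq3+4\cdot2=11$. Playing the actions of this witness shows that $V_P(\psi)\geq(\gamma\varepsilon/M)^{11n}$. Hence histories with $T>M^{1/3}$ contribute at most
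\begin{equation}\label{eq:late}
\gamma^{M^{1/3}}\left(\frac{M}{\gamma\varepsilon}\right)^{11n}V_P(\psi).
\end{equation}

\emph{Early completions.} Call an interval $[t,t')$ a \emph{loop} if $x_t=x_{t'}$ is a gate, $t'\geq t+2$, and all states in between are cells. Suppose $T$ is finite and there are at least $n+2$ rejections before $T$. Each of them except the last starts a loop that ends before $T$, and these loops are disjoint. A disjunct completed at time $T$ has at most $n$ marks other than $0$, and $0$ lies in no loop. So some loop $[t,t')$ contains no mark. Let $T^{t,t'}$ be the completion time of $\psi$ on the history with positions $t,\ldots,t'-1$ deleted. By Lemma~\ref{lem:edit}, $T^{t,t'}\leq T$. So these histories, when $T\leq M^{1/3}$, contribute at most
\[
\sum_{t<t'\leq M^{1/3}}\E\big[\gamma^{T^{t,t'}};\ [t,t')\text{ is a loop}\big].
\]

Fix $t<t'$, and let $\alpha'$ be $\alpha$ with positions $t,\ldots,t'-1$ deleted. Condition on the path up to $x_t=g_\sigma$. For $[t,t')$ to be a loop, the cell $x_{t'-1}$ must be drawn uniformly and must equal $(\sigma,\alpha_{t'-1})$. This has probability at most $1/M$. Given the loop, the history from $t'$ on has the law of the history from $t$ on under $\alpha'$. Each term of the sum is therefore at most $V_P^{\alpha'}(\psi)/M\leq V_P(\psi)/M$, and the sum is at most $M^{-1/3}V_P(\psi)$.

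Both $M^{-1/3}$ and the coefficient in \eqref{eq:late} tend to $0$ as $M\to\infty$, and neither depends on $\alpha$ or $\psi$. This proves \eqref{eq:few}.

\medskip
\emph{(b), lower bound.} Use Example~\ref{ex:traps}, whose diameter is at most $3/\varepsilon+3\leq D$. Let $\psi\in\Psi_n$ have positive value, and let $\ell$ be the least number of exits in a witness of any of its disjuncts. As in Lemma~\ref{lem:fast}, a shortest such witness has at most $5n$ steps. So $\ell\leq5n$ and $V_P(\psi)\geq(\gamma/3)^{5n}\varepsilon^\ell$.

Let $z=(1-\gamma)/2$, so that $\gamma(1+z)\leq1-z$. Since $\binom t\ell z^\ell\leq(1+z)^t$, every policy satisfies
\[
\gamma^t\Pr(T=t)\leq\gamma^t\binom t\ell(3\varepsilon)^\ell\leq(1-z)^t\left(\frac9{\gamma z}\right)^{5n}V_P(\psi).
\]
Hence there is an integer $B$, depending only on $\gamma$ and $\delta$, such that histories with $T>Bn$ contribute at most $\delta V_P(\psi)$. Take $d=\delta/(2+7Bn\varepsilon)$, so that $\theta_{Bn}\geq1-\delta$. As in (a), the two worlds share an agent, and the error is at least $\delta/(4+98Bn/D)$.

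\medskip
\emph{(b), upper bound.} We may assume $n\geq3$. Use the goals $G_{b,W}$ with an empty prologue and $N=\lfloor(n-1)/2\rfloor$. Their value is at most $\mu_p(W)$, where now $p=P(s'|s,a)$. Consider the policy that plays $b$, and then repeatedly goes to $s$ in the least mean time and plays $a$. Given the successors drawn in advance, its last mark has mean at most $1+N(D+1)\leq3ND$. By Jensen's inequality its value is at least $\gamma^{3ND}\mu_p(W)$. Lemma~\ref{lem:trials} with $K=\gamma^{-3ND}$ shows that worlds which share an agent differ by at most $4\log(2\rho)/N+12D\log(1/\gamma)$ in each entry.
\end{proof}

For fixed $\delta$ and $D\geq42$, Theorems~\ref{thm:diameter} and~\ref{thm:discount}(a) give $\err_n(\class_D)=\Theta(\min\{1,D/n\})$, uniformly in $\gamma<1$. For example, take $D=n$ and $1-n^{-2}\leq\gamma<1$. The error is then $O(1/n)$ for fully observable worlds, and at least $\delta/200$ for blind ones. At $\gamma=1$ it is $O(1/n)$ for both, by Theorem~\ref{thm:doubling} with $\kappa=1$.

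\section{Conclusion}\label{sec:conc}

For $0<\delta<\frac12$ and a fixed bound $m\geq3$ on the number of states, the uniform guarantee of \cite{cifuentes} extends to a time penalty exactly when the penalty is doubling. For any other penalty, an error of $\delta/(2(1-\delta))$ remains at every depth. A bound $D$ on the diameter restores convergence at rate $D/n$. Under exponential discounting this rate is optimal, and for blind worlds of unrestricted size it stays optimal however close $\gamma$ is to $1$.

Some questions remain. We do not know whether the factor $\log(2m)$ in Theorem~\ref{thm:doubling} is needed. Theorem~\ref{thm:discount}(b) does not determine the exact dependence on $\gamma$ for fully observable worlds. The worlds of Example~\ref{ex:lock} use many actions, and it would be interesting to find the rate, uniformly in $\gamma$, with only two. Finally, our lower bounds vanish with $\delta$ and say nothing about exactly optimal agents.

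\end{document}
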